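# Multi-Armed Bandits with Temporally-Partitioned Rewards: When Only the Optimal Arm Needs to Concentrate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online services often see the outcome of a decision in instalments. Romano et al. [2022] model this as a Multi-Armed Bandit with Temporally-Partitioned Rewards (TP-MAB). Their main theorem bounds the regret of the `TP-UCB-FR` algorithm by $\mathcal O(\ln T/\alpha)$ when rewards are $\alpha$-smooth. We give a simpler proof, with no loss in any term. Each suboptimal arm is handled by taking the expectation of one pathwise inequality. This replaces the tail bounds for suboptimal arms, the three-event case analysis, and the threshold on the number of pulls. The proof also shows that only the optimal arm needs to be $\alpha$-smooth, and it lowers the asymptotic coefficient of $\ln T$ by a factor of four.

## 1 Introduction

In many sequential decision problems, the learner must act again before the result of its last action is known. Delayed-feedback bandits [Joulani et al., 2013] describe the case in which the result arrives late and all at once. In the TP-MAB setting of Romano et al. [2022], it arrives piece by piece. Their algorithm `TP-UCB-FR` counts the missing pieces as zero and widens its confidence bound to compensate. Their central result, Theorem 3 of their paper, shows that the leading regret term shrinks by a factor $\alpha$ when each reward consists of $\alpha$ independent blocks of equal range. This paper concerns the proof of that result.

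**Motivating applications.** The running example of Romano et al. is playlist recommendation, where a listener's reaction is revealed song by song. Van den Broek et al. [2023] consider online courses, where engagement is revealed lecture by lecture. Independence between blocks is a strong assumption in both cases, so it is useful to know where the analysis needs it.

**Original Contributions.** Our proof is an accounting argument. The index of an arm is at least the optimal mean $\mu^*$ only if its total reward and its total exploration bonus together amount to $\mu^*$ per pull. In expectation, the reward of arm $i$ supplies exactly its mean $\mu_i$ per pull. The bonus must supply the difference, which is the regret due to that arm. Since the total bonus grows only like the square root of the number of pulls, this bounds the regret.

The fluctuations of suboptimal arms never enter. Concentration is used once, to show that the index of the optimal arm is rarely below $\mu^*$. Apart from elementary inequalities, the only result we quote is Hoeffding's lemma.

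**Related Works.** Romano et al. adapt the analysis of `UCB1` by Auer et al. [2002], and van den Broek et al. [2023] extend that proof to blocks of unequal range. These are the only analyses of `TP-UCB-FR` we know. The simplest existing route we know is to adapt instead the streamlined UCB proof of Bubeck and Cesa-Bianchi [2012, Section 2.2]; see Krishnamurthy [2025] for a recent general formulation. All of these apply concentration to the optimal arm and to every suboptimal arm. Appendix A compares them with our proof.

Our ingredients have precedents.

- Comparing indices with a fixed level such as $\mu^*$ appears in Audibert et al. [2009] and Garivier and Cappé [2011]. The latter already gain the factor of four for UCB without delays.
- Inspecting the last pull of an arm is a common device, used for instance by Khamaru and Zhang [2024] on a concentration event.
- Bounding a crossing time through the identity of Wald [1944] is classical. Ren and Zhang [2024] do so for a square-root boundary in an auxiliary lemma on Gaussian UCB, although they count suboptimal pulls through Gaussian tails.
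- Our Lemma 1 is essentially the optimal-arm part of the proof of Romano et al., including their estimate of the unobserved reward. We prove it in full.

Our contribution is the first-moment treatment of the suboptimal arms, which replaces the rest of their proof.

## 2 Problem Formulation

There are $K$ arms and $T\ge 2$ rounds, and $[n]$ stands for $\{1,\dots,n\}$. Pulling arm $i$ at round $t$ produces nonnegative *per-round rewards* $X^i_{t,1},\dots,X^i_{t,\tau_{\max}}$. The learner sees $X^i_{t,j}$ at the end of round $t+j-1$. The *cumulative reward* $R^i_t:=\sum_j X^i_{t,j}$ has mean $\mu_i$ and lies in $[0,\overline R^i]$, where $\overline R^i$ is known.

As usual, the reward vectors of round $t$ are independent of the *past*. By this we mean the complete reward vectors of earlier rounds, whether observed yet or not, together with the learner's own randomness. The arm $i_t$ pulled at round $t$ is determined by the past. Rewards need not be identically distributed over time.

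Let $\mu^*:=\max_i\mu_i$ and $\Delta_i:=\mu^*-\mu_i$, and let $n^i_t$ count the pulls of arm $i$ in the first $t$ rounds. The *pseudo-regret* of a policy $\mathfrak U$ is

$$
\mathcal R_T(\mathfrak U):=\sum_{i:\mu_i<\mu^*}\Delta_i\,\mathbb E[n^i_T].
$$

## 3 $\alpha$-Smoothness Property

Write $\tau_{\max}=\alpha\phi$ with positive integers $\alpha$ and $\phi$, and group the per-round rewards into *blocks*:

$$
Z^i_{t,k}:=\sum_{j=(k-1)\phi+1}^{k\phi}X^i_{t,j},\qquad k\in[\alpha].
$$

**Definition 1** ($\alpha$-smoothness; Romano et al. [2022]). *Arm $i$ is $\alpha$-smooth if, for every $t$, the blocks $Z^i_{t,1},\dots,Z^i_{t,\alpha}$ are independent and lie in $[0,\overline R^i/\alpha]$.*

Romano et al. impose the property on all arms. We state it arm by arm because we need it for only one.

## 4 Regret Analysis for the TP-MAB Setting

### 4.1 The `TP-UCB-FR` Algorithm

Let

$$
S^i_t:=\sum_{h=1}^{t}R^i_h\,\mathbf 1_{\{i_h=i\}}
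$$

be the total reward generated by the pulls of arm $i$ in the first $t$ rounds. Let $\tilde S^i_t\le S^i_t$ be the part of it observed by the end of round $t$. Set

$$
v_i:=\frac{(\overline R^i)^2}{\alpha},\qquad b_i:=\frac{(\alpha+1)\phi\,\overline R^i}{2}.
$$

The index $u^i_t$ of Romano et al., multiplied by the number of pulls, is

$$
n^i_t\,u^i_t=\tilde S^i_t+\sqrt{2v_i\,n^i_t\ln t}+b_i. \tag{1}
$$

> **Algorithm 1** `TP-UCB-FR` (policy $\mathfrak U_{\mathtt{FR}}$)
>
> 1. *Init phase.* In rounds $1,\dots,K$, pull each arm once.
> 2. *Loop phase.* For $t=K,\dots,T-1$, pull at round $t+1$ an arm that maximizes $u^i_t$.

### 4.2 Regret Upper Bounds

The result to be proved is the following.

**Theorem 1** (Romano et al. [2022], Theorem 3). *If every arm is $\alpha$-smooth, then*

$$
\mathcal R_T(\mathfrak U_{\mathtt{FR}})\le\sum_{i:\mu_i<\mu^*}\left[\frac{4(\overline R^i)^2\ln T}{\alpha\Delta_i}\left(1+\sqrt{1+\frac{\alpha(\alpha+1)\phi\Delta_i}{2\overline R^i\ln T}}\right)+(\alpha+1)\phi\overline R^i+\Big(1+\frac{\pi^2}{3}\Big)\Delta_i\right].
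$$

We obtain it from a stronger statement, proved in Appendix B.

**Theorem 2.** *If some optimal arm is $\alpha$-smooth, then*

$$
\mathcal R_T(\mathfrak U_{\mathtt{FR}})\le\sum_{i:\mu_i<\mu^*}\left[\frac{8(\overline R^i)^2\ln T}{\alpha\Delta_i}+(\alpha+1)\phi\overline R^i+\frac32\Delta_i\right].
$$

Theorem 1 follows term by term, because its square root is at least $1$ and $3/2<1+\pi^2/3$.

Changing only the final arithmetic of the proof gives a smaller leading constant, at the price of a different additive term.

**Corollary 1.** *If some optimal arm is $\alpha$-smooth, then*

$$
\mathcal R_T(\mathfrak U_{\mathtt{FR}})\le\sum_{i:\mu_i<\mu^*}\left[\frac{2(\overline R^i)^2\ln T}{\alpha\Delta_i}+(\alpha+1)\phi\overline R^i+\frac{12}{5}\mu^*\right].
$$

## 5 Conclusion and Future Works

The guarantee of `TP-UCB-FR` rests on two facts. The index of the optimal arm is rarely below $\mu^*$, and a suboptimal arm earns its mean on average. Romano et al. also prove lower bounds and analyze a second algorithm, `TP-UCB-EW`, and we have not revisited those results. The index of `TP-UCB-EW` uses a different sample count for each block, so it does not have the form (1). Recovering its bound by a first-moment argument is a natural next question.

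## Appendix A: Baseline Proofs Description

The classical analysis attributes each pull of a suboptimal arm to one of three events: the optimal arm is underestimated, the suboptimal arm is overestimated, or its pull count is below a threshold. For `TP-UCB-FR`, Romano et al. find the threshold by solving a quadratic inequality. They then sum tail probabilities over rounds and over pairs of pull counts. The version of Bubeck and Cesa-Bianchi avoids the pairs but keeps the three events. Table 1 lists what each route requires.

| Step | Romano et al. | Bubeck and Cesa-Bianchi, adapted to TP-MAB | This paper |
|---|---|---|---|
| Estimate of the unobserved reward | yes | yes | yes |
| Tail bound for the optimal arm | yes | yes | yes |
| Tail bound for each suboptimal arm | yes | yes | no |
| Union bound over suboptimal pull counts | yes | yes | no |
| Three-event case analysis | yes | yes | no |
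| Threshold on the number of pulls | yes | yes | no |
| Wald's identity and Jensen's inequality | no | no | one line each |
| Arms that must be $\alpha$-smooth | all | all | one |

*Table 1: Ingredients of the three proofs.*

## Appendix B: Omitted Proofs

If $T\le K$, no arm is pulled twice, so the regret is at most $\sum_i\Delta_i$ and all the bounds hold. They also hold if every arm is optimal. We may therefore assume $T>K\ge2$ and $\mu^*>0$.

We use Hoeffding's lemma [Hoeffding, 1963]: if a random variable $Z$ lies in $[0,c]$, then $\mathbb E\,e^{\lambda(\mathbb EZ-Z)}\le e^{\lambda^2c^2/8}$ for every real $\lambda$.

**Lemma 1.** *Let $i^*$ be an $\alpha$-smooth optimal arm, and let $F$ be the number of $t\in\{K,\dots,T-1\}$ with $u^{i^*}_t<\mu^*$. Then $\mathbb E[F]\le1/5$.*

*Proof.* We drop $i^*$ from the notation. At the end of round $t$, the $k$-th block can be incomplete only for pulls made in the last $k\phi$ rounds. Hence

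$$
S_t-\tilde S_t\le\sum_{k=1}^{\alpha}k\phi\,\frac{\overline R}{\alpha}=b.
$$

By (1), $u_t<\mu^*$ therefore implies $n_t\mu^*-S_t>\sqrt{2vn_t\ln t}$.

Hoeffding's lemma, applied to the $\alpha$ independent blocks, gives $\mathbb E\,e^{\lambda(\mu^*-R_h)}\le e^{\lambda^2v/8}$ for every round $h$. Conditioning on the past one round at a time yields

$$
\mathbb E\exp\!\big(\lambda(n_t\mu^*-S_t)-\lambda^2vn_t/8\big)\le1.
$$

Fix $s\ge1$ and take $\lambda=\sqrt{32\ln t/(vs)}$. On the event $\{u_t<\mu^*,\ n_t=s\}$, the exponent exceeds $8\ln t-4\ln t$. By Markov's inequality, this event has probability at most $t^{-4}$. The init phase ensures $1\le n_t\le t-1$, so

$$
\mathbb E[F]\le\sum_{t\ge2}\frac{t-1}{t^4}\le\frac1{16}+\int_2^\infty\frac{dy}{y^3}=\frac3{16}<\frac15.\qquad\square
$$

**Theorem 2** (restated). *If some optimal arm is $\alpha$-smooth, then* $\mathcal R_T(\mathfrak U_{\mathtt{FR}})\le\sum_{i:\mu_i<\mu^*}\big(8v_i\ln T/\Delta_i+2b_i+\tfrac32\Delta_i\big)$.

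*Proof.* Fix a suboptimal arm $i$, and write $N:=n^i_T$ and $m:=\mathbb E[N]$.

**First step: a pathwise inequality.** Let $G$ count the loop-phase pulls of arm $i$ made with index at least $\mu^*$. At any other loop-phase pull of $i$ we have $u^{i^*}_t\le u^i_t<\mu^*$, so $N\le1+G+F$.

If $G\ge1$, let $t+1$ be the round of the last of these $G$ pulls. The initial pull and the other $G-1$ precede it, so $\mu^*G\le n^i_tu^i_t$. Rewards are nonnegative, so (1) gives

$$
\mu^*(N-1-F)\;\le\;\mu^*G\;\le\;S^i_T+\sqrt{2v_iN\ln T}+b_i. \tag{2}
$$

This also holds when $G=0$, since the right-hand side is nonnegative.

**Second step: its expectation.** The event $\{i_h=i\}$ is independent of $R^i_h$, which gives Wald's identity $\mathbb E[S^i_T]=\sum_{h\le T}\mu_i\,\mathbb P(i_h=i)=\mu_im$. Jensen's inequality gives $\mathbb E\sqrt N\le\sqrt m$. Taking expectations in (2) and using Lemma 1, we get

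$$
\Delta_im\le w+\tfrac65\mu^*,\qquad\text{where }w:=\sqrt{2v_im\ln T}+b_i. \tag{3}
$$

**Final step: the constants.** Since $2m\ln T\ge1$ and $(\alpha+1)\phi/2\ge\sqrt\alpha$, we have $w\ge\overline R^i(1/\sqrt\alpha+\sqrt\alpha)\ge2\mu_i$. Thus $\mu^*\le w/2+\Delta_i$, and (3) yields

$$
5\Delta_im\;\le\;8w+6\Delta_i\;\le\;\Delta_im+\frac{32v_i\ln T}{\Delta_i}+8b_i+6\Delta_i,
$$

where the second inequality is $2\sqrt{xy}\le x+y$. Subtract $\Delta_im$, divide by $4$, and sum over the suboptimal arms. $\square$

**Corollary 1** (restated). *If some optimal arm is $\alpha$-smooth, then* $\mathcal R_T(\mathfrak U_{\mathtt{FR}})\le\sum_{i:\mu_i<\mu^*}\big(2v_i\ln T/\Delta_i+2b_i+\tfrac{12}5\mu^*\big)$.

*Proof.* Substitute $\sqrt{2v_im\ln T}\le\Delta_im/2+v_i\ln T/\Delta_i$ into (3), rearrange, and sum over the suboptimal arms. $\square$
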